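# Pinned prices and Poisson finite size scaling in the Grand Canonical Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the price of the Grand Canonical Minority Game diffuses over long horizons. We assume that the producers' bids have a smooth symmetric density satisfying mild moment conditions. An arbitrarily small Gaussian blur of the usual $\pm1$ bids is enough. We prove that almost every finite market is then of one of two kinds, whatever the learning rate: either the variance of the log-price grows linearly in time, or it stays bounded and the log-price is pinned to a straight line. Near the critical line, away from its end point, the probability of pinning is asymptotically $\exp(-\epsilon P/K)$. Here $\epsilon$ is the speculators' threshold, $P$ is the number of information patterns and $K$ is explicit. This follows from a Poisson law for the number of directions in pattern space that the speculators leave unconstrained. For slow learning we also find the limiting distribution of the diffusion constant.

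---

The oldest regularity of financial prices is that they wander: over long horizons, the variance of the log-price grows roughly linearly in time. Agent based models are usually tested against finer facts, such as fat tails and volatility clustering. Yet a model need not reproduce this first one, because adaptive traders keep a record of past price moves and push back against them.

The Grand Canonical Minority Game (GCMG) of Challet and Marsili [1] is a Minority Game [2] in which speculators may abstain. Its replica solution has a line of discontinuous transitions, near which simulated returns look realistic. A signal to noise argument in Ref. [1] puts the width of that region at $N^{-1/4}$ for $N$ agents. Later work found that the behavior in this region varies strongly between samples [3]. It also gave the saddle point equations and remarked that the price is mean reverting [4]. That the scores of unfrozen agents stay bounded is part of the accepted picture [5]. We know of no work that asks whether the price diffuses at all, or that derives a finite size scaling function for this transition.

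In this Letter we do both, for producers whose bids have a smooth density. We first show that a finite market is either diffusive or pinned, and that the two cases are distinguished by linear algebra. We then compute the probability of each case near the critical line. They coexist in a window of width $1/N$.

The main step is a Poisson limit theorem for a quantity that statisticians call the residual degrees of freedom of a Lasso problem. Its mean is classical [6] and its variance was bounded in Ref. [7]. A Gaussian limit is known for the analogous quantity for cones [8]. The Poisson law appears to be new in that setting too.

The market has $N_s$ speculators and $N_p$ producers. In each period a pattern $\mu(t)$ is drawn uniformly and independently from $1,\dots,P$. Speculator $i$ holds a strategy $a_i\in\{\pm1\}^P$ made of independent fair signs. We write $a$ for the $P\times N_s$ matrix with columns $a_i$ and rows $a^\mu$. Producer $j$ always bids $b_j^\mu$, and $\Omega^\mu=\sum_j b_j^\mu$. The total bid and the scores obey

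$$A(t)=\Omega^{\mu(t)}+\sum_i\phi_i(t)a_i^{\mu(t)},\qquad U_i(t+1)=U_i(t)-a_i^{\mu(t)}A(t)-\epsilon .\tag{1}$$

The log-price is $\log p(t)=\sum_{u<t}A(u)$. Given the past, the $\phi_i(t)\in\{0,1\}$ are independent of each other and of $\mu(t)$, with means $f_i=1/(1+e^{-\Gamma U_i(t)})$. The sign is the one described in the text of Ref. [1]: a high score favors trading. We allow $0<\Gamma\le\infty$ and any initial scores.

We depart from Ref. [1] in one respect. There $b_j^\mu=\pm1$, whereas we assume throughout:

**(S)** The $b_j^\mu$ are independent of each other and of $a$. They have a fixed even, positive, $C^1$ density $\rho$ of variance one. Both $b$ and $\zeta(b)=-\rho'(b)/\rho(b)$ have finite fourth moments.

For example, $b$ may be $\pm\sqrt{1-\eta^2}$ plus a Gaussian of variance $\eta^2$, with $\eta>0$ as small as one likes. A realization of $a$ and $b$ is called a *sample*. Brackets $\langle\cdots\rangle$ denote averages over the dynamics of one sample, and $\mathbb E,\mathbb P$ refer to the draw of the sample.

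As in Ref. [1], consider the function

$$H_\epsilon(x)=\frac1P|\Omega+ax|^2+2\epsilon\sum_i x_i,\qquad x\in[0,1]^{N_s}.$$

By strict convexity of the square, all minimizers $x^*$ give the same vector $R=\Omega+ax^*$. It is the gradient of the convex function $\Phi(\Omega)=\frac P2\min H_\epsilon$, and it is $1$-Lipschitz in $\Omega$. Put $\delta_i=\epsilon+a_i\cdot R/P$. The optimality conditions are

$$x_i^*=0\ \text{ if }\delta_i>0,\qquad x_i^*=1\ \text{ if }\delta_i<0.\tag{2}$$

Let $S=\{i:\delta_i=0\}$ be the set of *unfrozen* speculators. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the vectors orthogonal to all their strategies. With $\mathbf 1=(1,\dots,1)$, define

$$d=\operatorname{tr}\Pi,\qquad w=\Pi\mathbf 1,\qquad v=\mathbf 1\cdot R/P .$$

Thus $d$ counts the directions that the unfrozen speculators leave unconstrained.

For fixed $a$, the signs of the $\delta_i$ divide the space of $\Omega$ into finitely many convex polyhedral *cells*, as in Ref. [6]. By Eq. (2), a cell consists of the points

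$$\Omega=R-\sum_{i:\,\delta_i<0}a_i-\sum_{i\in S}x_ia_i ,$$

where $0\le x_i\le1$ and $R$ ranges over the vectors producing the given signs. Within a cell $R$ varies along the range of $\Pi$, and the last sum varies along its kernel. Hence

$$R=\Pi\Omega+\text{const}\quad\text{in each cell.}\tag{3}$$

Almost surely $\Omega$ is interior to its cell. The last sum is then in the relative interior of its range, so we may choose $x^*$ with $0<x_i^*<1$ for all $i\in S$.

Let $D_-$ and $D_+$ be the lower and upper limits of $t^{-1}\operatorname{Var}\log p(t)$ as $t\to\infty$, for a given sample.

**Theorem 1.** *Assume (S), and fix $P\ge2$, $N_s,N_p\ge1$ and $\epsilon$. For almost every sample, the following holds for all $\Gamma$ and all initial scores.*

*(i) If $w=0$, in particular if $d=0$, the market is* pinned: *$\sup_t\langle e^{\kappa|\log p(t)-vt|}\rangle<\infty$ for some $\kappa>0$.*

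*(ii) If $w\ne0$, the market is* diffusive: *$0<D_-\le D_+<\infty$.*

*Proof.* In this proof the constants $c,C>0$ may depend on everything except $t$. By drift we mean the conditional mean of a one-step increment. Let $e_\mu$ be the coordinate vectors, and set $Y(t)=\sum_{u<t}[A(u)e_{\mu(u)}-R/P]$. Then

$$\log p(t)=vt+\mathbf 1\cdot Y(t),\qquad U_i(t)=U_i(0)-a_i\cdot Y(t)-\delta_it .\tag{4}$$

The increments of $Y$ are bounded, and its drift is $P^{-1}\sum_ia_i(f_i-x_i^*)$. Equation (2) and the form of $f_i$ give

$$\delta_i(f_i-x_i^*)\ge0,\qquad U_i(f_i-x_i^*)\ge\min(x_i^*,1-x_i^*)\,|U_i|-1/\Gamma .\tag{5}$$

Substituting $a_i\cdot Y$ from Eq. (4), we see that the drift of $|Y|^2$ is at most $C$. By concavity, the drift of $(\Lambda^2+|Y|^2)^{1/2}$ is at most $C/2\Lambda$, for any $\Lambda>0$. Azuma's inequality then shows that, for each $\eta>0$, the probability that $|Y(t)|\ge\eta t$ is exponentially small in $t$. Take $\eta$ small and use Eqs. (2) and (4). Outside an event $\mathcal B_t$ of probability at most $Ce^{-ct}$, determined by $Y(t)$,

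$$\theta(t):=\sum_{i\notin S}|f_i-x_i^*|\le Ce^{-ct}.\tag{6}$$

Now let $Y_\parallel=(I-\Pi)Y$. For $i\in S$ we have $a_i\cdot Y_\parallel=U_i(0)-U_i$. Also $\sum_{i\in S}|a_i\cdot Y_\parallel|\ge c|Y_\parallel|$, because $Y_\parallel$ lies in the span of these $a_i$. By Eq. (5), the drift of $|Y_\parallel|^2$ is at most $-c|Y_\parallel|+C+C\theta(t)|Y_\parallel|$.

So for large $t$, outside $\mathcal B_t$, the drift of $|Y_\parallel|$ is below a negative constant whenever $|Y_\parallel|$ is large. Since the increments are bounded, for small $\kappa$ and large $t$,

$$\langle e^{\kappa|Y_\parallel(t+1)|}\rangle\le(1-c\kappa)\langle e^{\kappa|Y_\parallel(t)|}\rangle+C+Ce^{C\kappa t-ct}.$$

Hence $|Y_\parallel|$ has an exponential moment that is bounded in time. As $\mathbf 1\cdot Y=w\cdot Y+\mathbf 1\cdot Y_\parallel$, this proves (i).

The drift of $w\cdot Y$ is at most $C\theta(t)$ in absolute value, which is summable in $L^2$. So $\log p(t)-vt$ is a martingale plus a term bounded in $L^2$. Writing $\operatorname{Var}_u$ for the variance given the past at time $u$, we get

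$$\frac{\operatorname{Var}\log p(t)}t-\frac1t\sum_{u<t}\big\langle\operatorname{Var}_u[w^{\mu(u)}A(u)]\big\rangle\to0 .\tag{7}$$

The summands are bounded above. They are bounded below by the minimum, over $\phi\in\{0,1\}^{N_s}$, of the variance of $w^\mu(\Omega^\mu+a^\mu\cdot\phi)$ over $\mu$. Given $a$, only finitely many pairs $(w,\phi)$ are possible. For each pair with $w\ne0$, that variance vanishes only on a proper affine subspace of values of $\Omega$. This has probability zero, which proves (ii). ∎

To describe large markets we need the constants of the thermodynamic limit. Let $\xi$ be standard normal. For functions $X=X(\xi)$ with values in $[0,1]$, put

$$g(X)=\sqrt{n_p+n_s\mathbb EX^2}-n_s\mathbb E[\xi X].$$

Since $g/n_s$ decreases with $n_s$, there is a threshold $n_s^\star(n_p)$ above which $\min g<0$.

Let $n_s>n_s^\star$, and let $\pm$ denote the sign of $\epsilon$. Minimize $\pm\mathbb EX$ subject to $g(X)\le0$. This is a strictly feasible convex problem on a weakly compact set, so it has a solution and a Lagrange multiplier. The multiplier is positive, because $X\equiv0$ and $X\equiv1$ are infeasible. Stationarity and $g(X)=0$, with a Gaussian integration by parts, give

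$$X=[s\xi-K]_0^1,\qquad s=\sqrt{n_p+n_s\mathbb EX^2},\qquad n_s\,\mathbb P(0<X<1)=1 .\tag{8}$$

Here $[\cdot]_0^1$ is truncation to $[0,1]$, and $K\ne0$ has the sign of $\epsilon$. We set

$$n=n_s\mathbb EX,\qquad q=n_s\mathbb E[X(1-X)].$$

Equations (8) are the $\epsilon\to0^\pm$ limit of the saddle point equations of Ref. [4]. At $n_s=n_s^\star$ they hold with $K=0$. This is the end point of the critical line of Ref. [1], with $n_s^\star(1)\simeq4.15$.

**Theorem 2.** *Assume (S). Let $P\to\infty$ with $N_p/P\to n_p>0$ and $N_s/P\to n_s>n_s^\star(n_p)$. Let $\epsilon\to0$ through nonzero values of one sign, with*

$$m_P:=\epsilon P/K\to m\in[0,\infty].$$

*(i) The probability that the market is pinned tends to $e^{-m}$, whatever $\Gamma$.*

*(ii) If $m<\infty$, then $d$ converges in law to a Poisson variable $d_\infty$ of mean $m$. If $m=\infty$, then $d/m_P\to1$ in probability.*

*(iii) Let $m<\infty$, and let $k\le N_p$ tend to infinity, however slowly. Condition on the strategies of all speculators and of all producers except the first $k$. The conditional probabilities of pinning, and of each value of $d$, converge in probability to the same limits.*

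*(iv) Suppose in addition that $\Gamma P^2\to0$. Then the volatility $\sigma^2$, meaning either the upper or the lower long-time average of $\langle A^2\rangle$, satisfies $\sigma^2/P\to q$ in probability. If $m<\infty$, then $D_+-D_-\to0$ in probability and*

$$D_\pm\ \to\ q\sum_{j=1}^{d_\infty}\xi_j^2\quad\text{in law},\tag{9}$$

*where the $\xi_j$ are standard normal and independent of each other and of $d_\infty$. If $m=\infty$, then $D_\pm/m_P\to q$ in probability.*

The mean $m_P$ is what one gets by extrapolating to $\epsilon\sim1/P$ the replica formula of Ref. [4] for the fraction of unfrozen agents. The theorem describes the fluctuations at the level of single agents, which that formula does not resolve, and their effect on the price.

The proof has four steps. We locate the macroscopic state, derive the Poisson law, show that $\Pi$ does not concentrate on any pattern, and return to the price. From now on constants do not depend on $P$, limits of random quantities are in probability, and "whp" means with probability tending to one. We write $\ell=|\epsilon|P$. We use the standard bounds $\|a\|\le C\sqrt P$ and $|\Omega|\le CP$, which hold whp.

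The first step uses established methods: Gaussian comparison [9], applied to empirical distributions as in Ref. [10], and Lindeberg replacement as in Ref. [11]. For $r>0$ and deterministic nonempty compact sets $\mathcal C\subseteq[0,1]^{N_s}$, let

$$\Delta=\min_{x\in\mathcal C}\frac{|r\Omega+ax|}P,\qquad g_r(x)=\sqrt{r^2n_p+\frac{|x|^2}P}-\frac1P\sum_i\xi_ix_i ,$$

with independent standard normal $\xi_i$.

**Lemma 1.** *If $\min_{\mathcal C}g_r\ge c>0$ whp, then $\Delta\ge c/2$ whp. If $\mathcal C$ is convex and $\min_{\mathcal C}g_r\le o(1)$, then $\Delta\to0$.*

*Proof.* Suppose first that $a$ has standard normal entries. With an independent standard normal vector $\xi'\in\mathbb R^P$, put

$$\Delta'=\frac1P\min_{x\in\mathcal C}\Big(\big|\,r\Omega+|x|\xi'\,\big|-\sum_i\xi_ix_i\Big)_+ .$$

The Gaussian min-max theorem [9], applied conditionally on $\Omega$ to $\min_{x\in\mathcal C}\max_{|u|\le1}u\cdot(r\Omega+ax)$, states that $\mathbb P(\Delta<z)\le2\mathbb P(\Delta'\le z)$ for all $z$. For convex $\mathcal C$ it also gives $\mathbb P(\Delta>z)\le2\mathbb P(\Delta'\ge z)$. By the law of large numbers, $\Delta'=(\min_{\mathcal C}g_r)_++o(1)$. This settles the Gaussian case, with $c-o(1)$ in place of $c/2$.

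To pass to signs, take a net of $\mathcal C$ of mesh $\eta\sqrt P$ with at most $e^{C_\eta P}$ points, and set

$$F=-\frac1{\beta P}\log\sum_{x\in\text{net}}e^{-\beta\sum_\mu y_\mu^2},\qquad y_\mu=\frac{r\Omega^\mu+a^\mu\cdot x}{\sqrt P}.$$

For both kinds of entries, $|F-\Delta^2|\le C\eta+C_\eta/\beta$ whp. Let $\psi$ be bounded with three bounded derivatives. The third derivative of $\psi(F)$ in $a_i^\mu$ is at most $C_\beta P^{-5/2}$ times the Gibbs average of $(1+|y_\mu|)^3$.

Deleting the factor $e^{-\beta y_\mu^2}$ from the Gibbs weight can only increase this average, since that factor decreases with $|y_\mu|$. The weight is then independent of row $\mu$, so the average has bounded expectation. Replacing the $PN_s$ entries one at a time therefore changes $\mathbb E\psi(F)$ by $O(P^{-1/2})$. Taking $\eta$ small and then $\beta$ large proves the lemma. ∎

Given a deterministic sequence $\alpha_P\to0$, define the convex set of nearly optimal profiles

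$$\mathcal N=\Big\{x\in[0,1]^{N_s}:\ |\Omega+ax|\le\alpha_PP,\ \ \pm\Big(\frac1P\sum_ix_i-n\Big)\le\alpha_P\Big\}.$$

Let $x^{(\mu)}$ be the minimizer of least norm of $H_\epsilon$ with pattern $\mu$ deleted.

**Lemma 2.** *In the setting of Theorem 2:*

*(a) For each Lipschitz $\psi$, $N_s^{-1}\sum_i\psi(x_i)\to\mathbb E\psi(X)$ uniformly over $x\in\mathcal N$. The diameter of $\mathcal N$ is $o(\sqrt P)$.*

*(b) There is a constant $L$ such that $|R|\le L\ell$ whp. Moreover $\Omega\cdot R/N_p=(1+o(1))\,m_P$.*

*(c) If $\alpha_P\to0$ slowly enough, then whp $\mathcal N$ contains every minimizer $x^*$ and every $x^{(\mu)}$.*

*Proof.* (a) Put $\hat x_i=[s\xi_i-K]_0^1$. Then $g_1(\hat x)\to0$, and $(\hat x_i-s\xi_i+K)(x_i-\hat x_i)\ge0$ for all $x_i\in[0,1]$. On the cube, $g_1$ is strongly convex as a function of $x/\sqrt P$. Expanding around $\hat x$ gives, uniformly in $x$,

$$g_1(x)+\frac Ks\Big(\frac1P\sum_ix_i-n\Big)\ge\frac cP|x-\hat x|^2-o(1).$$

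Let $\mathcal C$ consist of the profiles that obey the second constraint in $\mathcal N$ and whose average of $\psi$ differs from $\mathbb E\psi(X)$ by at least $\eta$. Whp, all of them are at distance at least $c\eta\sqrt P$ from $\hat x$, so $\min_{\mathcal C}g_1\ge c\eta^2$. By Lemma 1, $\mathcal C$ misses $\mathcal N$ whp.

In particular $|x|^2/P$ is asymptotically constant on $\mathcal N$. Since $\mathcal N$ is convex, the parallelogram law bounds its diameter.

(b) Define the convex function

$$V(y)=\min\Big\{\pm\sum_ix_i:\ x\in[0,1]^{N_s},\ y+ax=0\Big\},$$

with value $+\infty$ if there is no such $x$. We first show that it is finite near $\Omega$. As $n_s>n_s^\star$, there are $\gamma>0$ and a function $X'$ with values in $[\gamma,1-\gamma]$ such that $g(X')<0$. Lemma 1 then gives an $x\in[\gamma,1-\gamma]^{N_s}$ with $|\Omega+ax|=o(P)$.

By Ref. [12], a sign matrix with $N_s/P\to n_s>1$ satisfies, whp, $\sum_i|a_i\cdot u|\ge cP|u|$ for all $u$. Here $n_s>1$ by Eq. (8). So the image of $[-\gamma,\gamma]^{N_s}$ under $a$ contains the centered ball of radius $c\gamma P$.

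Hence $|V|\le N_s$ on a ball of radius $c'P$ around $\Omega$. By convexity, on the ball $\mathcal O$ of half that radius, the subgradients of $V$ are bounded by a constant $L/2$. Since $\Phi(y)=\min_u[\,|u|^2/2+\ell V(y-u)]$, with minimizer $u=R$ at $y=\Omega$, it follows that $|R|\le L\ell$ and

$$V(y)-L^2\ell/8\le\Phi(y)/\ell\le V(y)\qquad(y\in\mathcal O).\tag{10}$$

Next consider the trial function $X'=[s\xi-K']_0^1$ and the equation

$$\sqrt{r^2n_p+n_s\mathbb EX'^2}-n_s\mathbb E[\xi X']=0 .$$

It holds at $(r,K')=(1,K)$. By Eq. (8), the derivatives of the left side at that point are $n_p/s$ in $r$ and $K/s$ in $K'$. The derivative of $n_s\mathbb EX'$ in $K'$ is $-1$. So the equation has a solution $K'(r)$ for $r$ near $1$, and $n(r):=n_s\mathbb EX'$ satisfies $n(1)=n$ and $n'(1)=n_p/K$.

Apply Lemma 1 to the convex set of profiles with $|P^{-1}\sum_ix_i-n(r)|\le P^{-1/4}$. Since $V$ is Lipschitz on $\mathcal O$, we obtain

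$$V(r\Omega)/P\le\pm n(r)+o(1)$$

for each $r$ near $1$. At $r=1$ equality holds. Indeed, the profile attaining $V(\Omega)$ lies in $\mathcal N$ when $\alpha_P$ decays slowly, and (a) applies to it.

By Eq. (10), the convex function $r\mapsto\Phi(r\Omega)/(\ell P)$ obeys the same upper bound, with equality at $r=1$. Its derivative at $1$ is $\Omega\cdot R/(\ell P)$. Taking difference quotients on both sides of $1$ shows that this tends to $\pm n'(1)=n_p/|K|$, which proves (b).

(c) For $x=x^*$ or $x=x^{(\mu)}$, the minimized cost is at most $\Phi(\Omega)\le\ell V(\Omega)$. Hence $\pm\sum_ix_i\le V(\Omega)$, and the squared residual on the retained patterns is at most $4\ell N_s=o(P^2)$. The remaining residual $\Omega^\mu+a^\mu\cdot x^{(\mu)}$ has fourth moment $O(P^2)$, because $x^{(\mu)}$ is independent of row $\mu$. Its maximum over $\mu$ is therefore $o(P)$. ∎

We come to the central step. Stein's formula gives the mean of $d$ because $d=\operatorname{div}R$, by Eq. (3). To get the whole distribution one would like to use the field $h(d)R$, but it jumps across the walls between cells. The remedy is to weight the two components of $R$ differently. The resulting field is a polyhedral counterpart of those built from the divergence-free Newton tensors of a Hessian [13].

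**Lemma 3.** *Fix any matrix $a$ and any function $h$ on the integers. Let $\chi=\chi(|R|^2)$ be a $C^1$ function. Then the vector field*

$$W(\Omega)=\chi\,\big[h(d)\,\Pi R+h(d+1)\,(I-\Pi)R\big]$$

*has, in the sense of distributions,*

$$\operatorname{div}W=h(d)\big[\chi\,d+2\chi'\,|\Pi R|^2\big].\tag{11}$$

*Proof.* Inside a cell, Eq. (3) shows that $(I-\Pi)R$ is constant and $\nabla\chi=2\chi'\Pi R$. This gives Eq. (11) there. It remains to check that the normal component of $W$ is continuous across walls.

Let a wall with unit normal $\nu$ separate cells with data $(\Pi,d)$ and $(\Pi',d')$, where $d'\ge d$. Since $R$ is continuous, the symmetric matrix $\Pi'-\Pi$ vanishes on vectors parallel to the wall. Taking the trace, $\Pi'-\Pi=(d'-d)\nu\nu^T$. Thus the integer $d'-d=|\Pi'\nu|^2-|\Pi\nu|^2$ is $0$ or $1$.

In the first case nothing jumps. In the second, $\Pi\nu=0$ and $\Pi'\nu=\nu$. The normal component of $W$ then equals $\chi\,h(d+1)\,\nu\cdot R$ on both sides. ∎

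We now integrate by parts in the bids of the first $k$ producers, where $k\to\infty$. Let $G$ be any function of $a$ and of the other producers' bids, with $|G|\le1$. We claim that

$$\mathbb E[G\operatorname{div}W]=\mathbb E\Big[G\,\frac{\Omega\cdot W}{N_p}\Big]+o(1)\,(\mathbb E|W|^2)^{1/2}.\tag{12}$$

The claim holds uniformly in $G$ and in locally bounded, square integrable fields $W=W(a,\Omega)$ with integrable divergence.

To prove it, put $Z_k^\mu=k^{-1}\sum_{j\le k}\zeta(b_j^\mu)$. Integrating by parts in each $b_j$ and averaging shows that the left side is exactly $\mathbb E[G\,Z_k\cdot W]$.

The conditional mean $\bar Z^\mu=\mathbb E[Z_k^\mu\,|\,\Omega]$ is minus the logarithmic derivative of the density of $\Omega^\mu$. Johnson and Barron [14] proved that the Fisher information of a standardized sum of i.i.d. variables tends to $1$ if it is ever finite. Equivalently, $N_p\,\mathbb E(\bar Z^\mu-\Omega^\mu/N_p)^2\to0$. Summing over $\mu$ gives $\mathbb E|\bar Z-\Omega/N_p|^2\to0$.

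Given $(a,\Omega)$, the components of $Z_k-\bar Z$ are independent and centered. By exchangeability of the producers, each has conditional variance at most the conditional mean of

$$\max_\mu\Big[\frac1{kN_p}\sum_{j\le N_p}\zeta(b_j^\mu)^2+(Z_{N_p}^\mu)^2\Big].$$

Since $\zeta(b)$ is centered and has a fourth moment, this maximum has expectation $O(1/k+P^{-1/2})$. The Cauchy–Schwarz inequality now gives Eq. (12).

Take $\chi=\chi_0(|R|^2/L^2\ell^2)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes beyond $2$. By Lemma 2(b), $\chi=1$ whp. The term $\chi'|\Pi R|^2$ in Eq. (11) is bounded and vanishes whp. The variable $\chi\,\Omega\cdot R/(N_pm_P)$ is bounded in $L^2$, so it tends to $1$ in $L^1$. Since $|W|\le C\ell$, Eqs. (11) and (12) yield, uniformly in $|h|\le1$,

$$\mathbb E\,G\big[\chi\,d\,h(d)-m_Ph(d+1)\big]=\mathbb E\,G\chi\,[h(d)-h(d+1)]\frac{\Omega\cdot\Pi R}{N_p}+o(1+\ell).\tag{13}$$

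If $m=\infty$, take $G=1$ and let $h(j)$ be $j/m_P-1$ truncated to $[-1,1]$. Then $|h(d)-h(d+1)|\le1/m_P$, so the right side is $o(m_P)$. Dividing by $m_P$ gives $\mathbb E[\chi\,(d/m_P-1)h(d)]\to0$. Hence $d/m_P\to1$.

If $m<\infty$, apply Eq. (12) with $G=1$ to the locally Lipschitz field $\chi\,(\Omega\cdot R)\,\Omega/N_p^2$. Its divergence is $\chi[(P+1)\Omega\cdot R+|\Pi\Omega|^2]/N_p^2$, plus a term that is at most $C|\Omega|^2/N_p^2$ in size and vanishes whp. Therefore

$$\mathbb E\Big[\chi\frac{|\Pi\Omega|^2}{N_p^2}\Big]=\mathbb E\Big[\chi\frac{\Omega\cdot R}{N_p}\Big(\frac{|\Omega|^2}{N_p^2}-\frac{P+1}{N_p}\Big)\Big]+o(1)\to0,$$

because the factor in parentheses tends to zero in $L^2$. Since $|R|$ is bounded where $\chi\neq0$, the right side of Eq. (13) tends to zero. We are left with Chen's characterization of the Poisson law [15]:

$$\mathbb E\,G\big[\chi\,d\,h(d)-m\,h(d+1)\big]\to0 .$$

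The choice $h=G=1$ shows that $d$ is tight. Let $\pi_j$ be the probability that $d=j$ under the conditioning of Theorem 2(iii). Taking for $h$ the indicator of $j+1$, and optimizing over $G$, gives $\mathbb E|(j+1)\pi_{j+1}-m\pi_j|\to0$. So $\pi_j-\pi_0m^j/j!\to0$ for each $j$. Tightness and $\sum_j\pi_j=1$ force $\pi_j\to e^{-m}m^j/j!$. This proves all the statements of Theorem 2 about $d$.

To pass from $d$ to the price, we must exclude unconstrained directions such as $e_1-e_2$, along which $Y$ could wander without moving the price.

**Lemma 4.** *In the setting of Theorem 2, $\max_\mu\Pi_{\mu\mu}\to0$.*

*Proof.* We use Talagrand's inequality [16]: a convex $1$-Lipschitz function of independent signs deviates from its mean by more than $z$ with probability at most $Ce^{-cz^2}$. Fix $0<\eta<1/16$.

First, whp every $P\times P$ submatrix of $a$ has at least $\eta P/4$ singular values below $\eta\sqrt P$. For one submatrix with singular values $\lambda_j\sqrt P$, the quarter-circle law [17], with density $\pi^{-1}\sqrt{4-\lambda^2}$ on $[0,2]$, gives

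$$\mathbb E\sum_j(1-\lambda_j/\eta)_+\ge0.3\,\eta P$$

for large $P$. Since $(1-z)_+=1-z+(z-1)_+$, this sum is a difference of convex $\eta^{-1}$-Lipschitz functions of the entries, as in Ref. [18]. It falls below $\eta P/4$ with probability at most $Ce^{-c_\eta P^2}$. There are at most $2^{N_s}$ submatrices, so the claim follows.

Second, we approximate $S$ by a set that does not depend on row $\mu$. Let $0<\gamma\le\eta/16$. By Eq. (8), there is $\gamma'>0$ with $n_s\mathbb P(\gamma'<X<1-\gamma')>1-\gamma$. Let $T_\mu$ be the set of $i$ with $x_i^{(\mu)}\in[\gamma',1-\gamma']$, cut down to its first $P$ elements if it has more. By Lemma 2(a,c) and Eq. (2), whp for all $\mu$,

$$|T_\mu|\ge(1-\gamma)P,\qquad|T_\mu\setminus S|\le\gamma P .$$

So $T_\mu\cap S$ belongs to a list of at most $(e/\gamma)^{\gamma P}$ sets $J$, each with $(1-\eta/8)P\le|J|\le P$. The list is independent of row $\mu$.

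For $J$ in the list, let $a'$ be the submatrix with columns $J$ and with row $\mu$ removed. Let $E\subseteq\mathbb R^J$ be spanned by the eigenvectors of $a'^Ta'$ with eigenvalue at most $\eta^2P$. Complete $J$ to $P$ columns and use the first step. Removing at most $\eta P/8$ columns and one row leaves $\dim E\ge\eta P/8$.

The space $E$ is independent of row $\mu$. Given $E$, the projection of $(a_i^\mu)_{i\in J}$ onto $E$ has mean squared length $\dim E$. When $\dim E\ge\eta P/8$, Talagrand's inequality shows that the squared length exceeds $\eta P/16$, except with probability $Ce^{-c\eta P}$. For small $\gamma$, this holds whp for all $\mu$ and all listed $J$.

Finally take $J=T_\mu\cap S$, and suppose $\Pi_{\mu\mu}>0$. The vector $u=\Pi e_\mu/\Pi_{\mu\mu}$ has $u^\mu=1$ and $|u|^2=1/\Pi_{\mu\mu}$, and it is orthogonal to $a_i$ for all $i\in J$. Hence $(a_i^\mu)_{i\in J}=-a'^Tu'$, where $u'$ is $u$ without its entry $\mu$. The projection of this vector onto $E$ has squared length at most $\eta^2P/\Pi_{\mu\mu}$. Comparing the two bounds gives $\Pi_{\mu\mu}<16\eta$. ∎

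We can now return to the price. Multiplying all bids on pattern $\mu$ by a sign $\tau^\mu$ preserves the law of the sample. It also preserves $S$, $d$ and the diagonal of $\Pi$, and it turns $|w|^2$ into $|\Pi\tau|^2$. So $(d,|w|^2)$ has the law of $(d,|\Pi\tau|^2)$, with $\tau$ an independent vector of fair signs.

Given $\Pi$, the vector $\Pi\tau$ is a sum of independent centered vectors of lengths $\Pi_{\mu\mu}^{1/2}$. Its covariance is the identity on the range of $\Pi$. For $m<\infty$, Lemma 4 and the central limit theorem give

$$(d,|w|^2)\to\Big(d_\infty,\ \sum_{j=1}^{d_\infty}\xi_j^2\Big)\quad\text{in law.}\tag{14}$$

In particular $\mathbb P(d\ge1,\ w=0)\to0$. For $m=\infty$, the variable $|\Pi\tau|^2$ has conditional mean $d$ and conditional variance at most $2d$, so $|w|^2/m_P\to1$. Together with Theorem 1, this proves (i) and completes (iii).

For (iv), put $B=\Omega+af$, where $f=(f_i)$, and consider

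$$\Psi=\sum_i\big[\Gamma^{-1}\log(1+e^{\Gamma U_i})-x_i^*U_i\big]\ge0 .$$

Each summand has second derivative at most $\Gamma/4$. Whp over the sample, the conditional mean of $A^2$ is at most $CP$ at all times. The drift of $\Psi$ is therefore at most

$$-\frac1P|B-R|^2-\sum_i\delta_i(f_i-x_i^*)+C\Gamma P^2 .$$

By Eq. (5), the upper long-time average of $\langle|B-R|^2\rangle/P$ is at most $C\Gamma P^2=o(1)$. We also have the identity

$$P\epsilon\sum_i(f_i-x_i^*)=P\sum_i\delta_i(f_i-x_i^*)-R\cdot(B-R).$$

The first term on the right vanishes as $t\to\infty$, by Eq. (6), and the second is at most $L\ell|B-R|$ in size. Hence, if $\alpha_P$ decays slowly enough, $f$ lies in $\mathcal N$ for all but a vanishing expected fraction of the time. By Lemma 2(a), the long-time averages of $Q=\sum_if_i(1-f_i)$ are $(q+o(1))P$.

Given the past and $\mu(t)=\mu$, the bid $A(t)$ has mean $B^\mu$ and variance $Q$. Since $|R|=o(P)$, this gives $\sigma^2/P\to q$. It also gives

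$$0\le\operatorname{Var}_t[w^{\mu(t)}A(t)]-\frac QP|w|^2\le\frac2P|w|^2|B-R|^2+\frac2P\sum_\mu(w^\mu R^\mu)^2 .$$

Averaged over the signs $\tau$, the last term is at most $2|R|^2/P=o(\ell)$. By Eq. (7), $D_\pm=(q+o(1))|w|^2+o(\ell)$. Equation (14) and the case $m=\infty$ treated after it finish the proof of Theorem 2. ∎

A window whose width is the inverse of the system size is the usual finite size rounding of a first order transition [19]. In a magnet, the two phases inside the window are visited by one system in the course of time. Here each sample belongs to one phase for ever, and by Theorem 2(iii), knowing all but a vanishing fraction of the agents gives no information about which.

The window is not remote from the parameters in use. Reference [1] finds a realistic tail exponent at $n_s=20$, $n_p=1$, $\epsilon=0.01$ and $P\simeq28$. There Eq. (8) gives $K\simeq1.8$. The limiting formula, taken at face value at so small a size, predicts that about $85\%$ of samples are pinned.

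The results have definite limits. Assumption (S) is essential to our proof, and we have not proved the Poisson law for producers who bid exactly $\pm1$. Time tends to infinity before the size does, and we give no estimate of the horizon beyond which pinning becomes visible. Equation (9) is proved only for slow learning, and the end point $n_s=n_s^\star$ is excluded. The estimate $N^{-1/4}$ of Ref. [1] concerns volatility clustering, a different observable, and is neither confirmed nor refuted here.

We conclude that two familiar notions of efficiency come apart in the GCMG. As the critical line is approached, the current pattern loses its power to predict the next return, since the predictability $H_0=|R|^2/P$ satisfies $H_0/P=O(\epsilon^2)$. But the speculators achieve this by constraining nearly every direction of pattern space. Once $|\epsilon|\ll1/P$ they constrain all of them with high probability, and the price stops diffusing.

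---

[1] D. Challet and M. Marsili, *Criticality and finite size effects in a simple realistic model of stock market*, e-print (2002); Phys. Rev. E **68**, 036132 (2003).

[2] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[3] D. Challet, M. Marsili and A. De Martino, e-print cond-mat/0401628.

[4] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, e-print cond-mat/0407595.

[5] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001); M. Granath and A. Perez-Diaz, arXiv:1509.08236.

[6] H. Zou, T. Hastie and R. Tibshirani, Ann. Statist. **35**, 2173 (2007); R. J. Tibshirani and J. Taylor, Ann. Statist. **40**, 1198 (2012).

[7] P. C. Bellec and C.-H. Zhang, arXiv:1811.04121.

[8] L. Goldstein, I. Nourdin and G. Peccati, Ann. Appl. Probab. **27**, 1 (2017).

[9] Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988); C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).

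[10] L. Miolane and A. Montanari, Ann. Statist. **49**, 2313 (2021).

[11] S. B. Korada and A. Montanari, IEEE Trans. Inf. Theory **57**, 2440 (2011).

[12] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, J. Reine Angew. Math. **589**, 1 (2005).

[13] R. C. Reilly, Michigan Math. J. **20**, 373 (1973).

[14] O. Johnson and A. Barron, Probab. Theory Relat. Fields **129**, 391 (2004); e-print math/0111020, Theorem 1.7.

[15] L. H. Y. Chen, Ann. Probab. **3**, 534 (1975).

[16] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).

[17] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967).

[18] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[19] M. E. Fisher and A. N. Berker, Phys. Rev. B **26**, 2507 (1982).
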